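# A Sharp Smoothness Threshold for Max-Pooled Codes of Well-Conditioned Folded Point Clouds in Hausdorff Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Duan, Yang, Li, Feng and Tian showed that a max-pooled code of length $C$ reconstructs every point cloud in the unit cube with error $O(C^{-1/3})$. Their decoder treats a cloud as a smoothly folded 2D sheet, which suggests that a better exponent is possible. We determine how much smoothness this requires in worst-case Hausdorff distance. Consider clouds sampled from a map $[0,1]^2\to[0,1]^3$ of bounded $C^s$ norm, $1<s\le2$, at parameters where the Jacobian has bounded condition number. For these clouds, the exponent $1/3$ can be improved if and only if
$$s>(1+\sqrt{13})/3\approx1.535 .$$
The lower bound covers all continuous pointwise features and all decoders. The improvement is attained by ReLU features that pool voxels along a three-scale template. Without the condition on the Jacobian, and for whole sheets as inputs, the same lower bound holds and the exponent improves for $1.556\le s\le2$. For those inputs an interval of length about $0.02$ remains open.

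## I. Introduction

A point-cloud autoencoder compresses an unordered set of 3D points into a short code and rebuilds the set from that code. In the network of Chen et al. [1], the encoder is PointNet [2], which evaluates $C$ features at every point and keeps the maximum of each. The decoder folds a 2D lattice into space [3] and filters the result.

Theorem 1 of [1] assigns one channel to each voxel and obtains the error $0.866\,C^{-1/3}$. Theorem 2 of [1] lowers the constant to $0.794$ under a smoothness condition on neighboring voxels. These bounds appear wasteful for the shapes that motivate the decoder. A sheet meets only $O(n^2)$ of $n^3$ voxels, and a $C^s$ sheet can be described to that accuracy with $O(n^{2/s})$ bits [4].

In this work, we ask whether max pooling can exploit the smoothness of the fold. The answer changes at
$$s_0=\frac{1+\sqrt{13}}{3}=1.5351\ldots$$
Table I summarizes the results. There, $s_1=1.5558\ldots$ is the root of $2s^3-s^2-2s-2$ in $(1,2)$.

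| Smoothness | Well-conditioned clouds | All folded clouds, or whole sheets |
|---|---|---|
| $1<s<s_0$ | $\Theta(C^{-1/3})$ | $\Theta(C^{-1/3})$ |
| $s=s_0$ | $C^{-1/3+o(1)}$ | $C^{-1/3+o(1)}$ |
| $s_0<s\le s_1$ | $O(C^{-1/3-c})$ | open |
| $s_1<s\le2$ | $O(C^{-1/3-c})$ | $O(C^{-1/3-c})$ |

**Table I. Smoothness improves the exponent only beyond a threshold.** Entries are optimal worst-case Hausdorff errors of max-pooled codes, and $c=c(s)>0$.

Intuitively, a point is invisible to the encoder if the sheet also visits a point of larger feature value in every channel. A fold has two ways to visit such points. It can *stop* at roughly $w^{-2/s}$ places at scale $w$. It can also *sweep* through a $w$-separated set in roughly $w^{-3s/(s+2)}$ nearly flat passes. We show that one of the two is always affordable when $2/s>3s/(s+2)$. When the inequality is reversed, a clustered arrangement of voxels defeats both. Equality holds at $s_0$.

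We make three contributions:

- We prove that, for $1<s<s_0$, every max-pooled encoder with continuous features gives the same code to two sheets of bounded $C^s$ norm at Hausdorff distance $\Omega(C^{-1/3})$. The same holds for two well-conditioned clouds.
- We construct an encoder that recovers the exact voxel occupancy with polynomially fewer channels than voxels. It works for well-conditioned clouds when $s_0<s\le2$, and for all folded clouds when $s_1<s\le2$.
- We show that, for well-conditioned clouds, the gain in the exponent is of order $s-s_0$ on $(s_0,2]$.

## II. Related Works

Three lines of work are relevant: pooled set encoders, group testing, and smooth maps through finite sets.

### A. Pooled Set Encoders

Qi et al. [2] observed that at most $C$ critical points determine a max-pooled code. For a cloud that fills the cube, this gives Hausdorff error $\Omega(C^{-1/3})$. For a cloud that fills a sheet, it gives only $\Omega(C^{-1/2})$. Bueno and Hylton [5] identified the Hausdorff metric as the one that governs approximation by PointNet. Wagstaff et al. [6] and Syed, Nambiar and Siegel [7] bound the width needed for universality of sum pooling and its extensions. Our lower bound concerns max pooling and retains the exponent $1/3$ on two-dimensional inputs.

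### B. Group Testing

A thresholded max-pooled channel is a group test. Any $k$ of $N$ items can be identified with $O(k^2\log N)$ nonadaptive tests [8]. Dushnik [9] showed that $\Omega(N)$ linear orders are needed to place each item above any $k\ge2\sqrt N$ others. That result requires arbitrary $k$-sets to be possible inputs, which fails for smooth folds.

Gonen, Langberg and Sprintson [10] use $O(k\log|\mathcal H|)$ tests for a prescribed family $\mathcal H$ of sets of size at most $k$. With the entropy bound of [4], the corresponding count for sheets is $n^{2+2/s}$, which improves on $n^3$ only for $s>2$. Berendsohn and Kozma [11] constrain the geometry of the tests, whereas we constrain the inputs. We use standard random tests as one step of our encoder.

### C. Smooth Maps Through Finite Sets

Arias-Castro et al. [12] count the random points on a regular curve by means of thin cells. Savla, Bullo and Frazzoli [13] analyze stopping and sweeping tours under bounded acceleration. Our stopping map follows the nested constructions of Whitney and Kaufman [14], and our treatment of nearly singular Jacobians follows Yomdin [15]. We also use discrete forms of Frostman's lemma and the Marstrand–Kaufman projection argument [16]. The additional difficulty here is that the encoder chooses the sets to be visited, and a single fold must meet all of them.

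## III. Problem Formulation

### A. Folded Point Clouds

Fix $1<s\le2$, $L>0$ and $\kappa\ge1$. For a $C^1$ map $f$ with Jacobian $Jf$, let $\|f\|_s$ be the least $\Lambda$ such that, for all $z,z'$,
$$\|Jf(z)\|\le\Lambda,\qquad \|Jf(z)-Jf(z')\|\le\Lambda|z-z'|^{s-1}.$$
Let $\sigma_1(z)\ge\sigma_2(z)$ be the singular values of $Jf(z)$.

**Definition 1.** A *fold* is a map $f:[0,1]^2\to[0,1]^3$ with $\|f\|_s\le L$. A parameter $z$ is *well-conditioned* if $0<\sigma_1(z)\le\kappa\sigma_2(z)$. We consider three classes of inputs:

- $\mathcal A_1$, the *folded clouds*, consists of the sets $f(Z)$ with $f$ a fold and $Z$ nonempty and compact.
- $\mathcal A_0\subset\mathcal A_1$, the *well-conditioned clouds*, also requires every $z\in Z$ to be well-conditioned.
- $\mathcal W\subset\mathcal A_1$, the *whole sheets*, requires $Z=[0,1]^2$.

As with the output of a folding decoder, a fold may intersect itself and may have singular points. In $\mathcal A_0$, the aspect ratio of an infinitesimal lattice cell is bounded at the sampled parameters, with no restriction elsewhere.

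### B. Encoder, Decoder and Loss

An encoder has continuous features $\psi_1,\dots,\psi_C:[0,1]^3\to\mathbb R$ and produces
$$\Psi(S)=\Big(\max_{y\in S}\psi_j(y)\Big)_{j=1}^C .$$
A decoder $\Phi$ is any map from $\mathbb R^C$ to nonempty compact sets. It therefore includes all layers after the pooling, such as folding, graph inference and graph filtering. With $d_H$ the Hausdorff distance, put
$$\mathcal E_C(\mathcal A)=\inf_{\Psi,\Phi}\ \sup_{S\in\mathcal A}d_H\big(S,\Phi(\Psi(S))\big).$$

The theorems of [1] are stated for the augmented Chamfer distance, which is at most $d_H$, and the voxel argument there bounds $d_H$. Our upper bounds thus apply to both losses on finite clouds. Our lower bounds are for $d_H$ only.

We write $\lesssim$ and $O(\cdot)$ for bounds whose constants depend only on $s,L,\kappa$ and auxiliary exponents. The notation $\tilde O(\cdot)$ also hides powers of $\log n$. Define
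$$a=\frac{2s}{s+2},\qquad a_0=\frac23,\qquad a_1=\frac{2s}{2s+1},\qquad \Delta_i=\frac{s^2-2-(s-1)a_i}{s^2}.$$
Then $a_0<a_1<a\le1$, and
$$\Delta_0=\frac{3s^2-2s-4}{3s^2},\qquad \Delta_1=\frac{2s^3-s^2-2s-2}{s^2(2s+1)}.$$
In particular, $\Delta_i>0$ exactly when $s>s_i$.

## IV. Network Architecture

Fix $i\in\{0,1\}$ and an integer $n\ge2$. Divide the cube into closed voxels of side $\epsilon=1/n$. The encoder for $\mathcal A_i$ starts from a large template of which any input meets only a small part. It then runs group tests on translates of this template.

### A. Encoder: Template

**Lemma 1.** For every $B\ge1$, there is a set of $\lceil B\rceil$ points in $[0,1]^3$ of which every compact convex set $V$ contains $O\big((1+B\operatorname{vol}V)\log(2B)\big)$.

*Proof.* Choose the points independently and uniformly. Almost surely no four are coplanar. For each ordered quadruple $y_0,\dots,y_3$ that spans volume at most $1/B$, consider the parallelepiped
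$$\Big\{y_0+\sum_{m=1}^3 c_m(y_m-y_0):|c_m|\le1\Big\}.$$
Its volume is at most $48/B$, so it contains $j$ further points with probability at most $96^j/j!$. There are at most $(2B)^4$ quadruples. Hence, in some outcome, all these parallelepipeds contain $O(\log(2B))$ points.

Suppose that $\operatorname{vol}V\le1/B$ and that $V$ contains at least four points. Choose four of them that span the largest volume. By Cramer's rule, their parallelepiped contains all the points in $V$. A general $V$ can be sliced into at most $1+B\operatorname{vol}V$ convex pieces of volume at most $1/B$. ∎

Set
$$\rho=\epsilon^{6/(7s^2)},\qquad v=\rho^{s-1},\qquad r=\rho^s,\qquad K=\rho^{-2}v^{-a},$$
$$B_1=K/r,\qquad B_2=r^{1-s},\qquad B_3=v^{a_i-a},\qquad q=\epsilon B_3 .$$
Since $s\le2$, we have $a-a_i\le\frac{4(s-1)}{3(s+2)}\le\frac s6$. This gives $\epsilon\le r^sB_3^{-s/(s-1)}$, and therefore
$$\epsilon\le q\le r^s,\qquad (qr^{1-s})^s\le\epsilon. \tag{1}$$
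Substitution also gives
$$B_1B_2B_3/K^2=\rho^{-s^2\Delta_i}=n^{6\Delta_i/7}. \tag{2}$$

Let $P_m$ be the set of Lemma 1 for $B=B_m$. Give each triple in $P_1\times P_2\times P_3$ the position
$$p_1+rp_2+qp_3\in[0,3]^3 .$$
Applying Lemma 1 at the three scales in turn, a ball of radius $2\epsilon$ contains the positions of
$$\tilde O\Big((1+B_1r^3)\big(1+B_2(q/r)^3\big)\big(1+B_3(\epsilon/q)^3\big)\Big)=\tilde O(1)$$
triples. Here we used (1) and $B_1r^3=v^{2-a}\le1$. The *template* $P$ is a maximal $2\epsilon$-separated set of positions, so $B_1B_2B_3=\tilde O(|P|)$.

### B. Encoder: Pooling

For $t$ uniform in $[-3,1]^3$, a given voxel meets $P+t$ with probability $|P|\epsilon^3/64$. Hence some $O(n^3\log n/|P|)$ translates together meet every voxel. The voxels met by one translate form a *group*.

Let the integer $K_*\ge1$ bound the number of voxels in one group that an input can meet. In each group, choose $O(K_*^2\log n)$ nonempty subsets, called *pools*, with the following property: for any voxel and any set of at most $K_*$ other voxels, some pool contains the first and none of the others.

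Such pools exist by the standard random construction [8]. If each voxel is included independently with probability $1/(K_*+1)$, one pool satisfies a given requirement with probability at least $1/(e(K_*+1))$. A union bound over at most $(n^3+1)^{K_*+1}$ requirements finishes the argument.

Each pool gives one feature, namely minus the $\ell_\infty$ distance to the union of its voxels. This function is continuous and piecewise linear, so a ReLU network computes it. Its maximum over $S$ is negative exactly when $S$ misses the pool.

### C. Decoder

The decoder discards every voxel that belongs to a pool with a negative channel and outputs the centers of the others. An occupied voxel is never discarded. Every empty voxel is discarded, by the property of the pools. The error is therefore at most $\sqrt3/(2n)$.

## V. Theoretical Analysis

We first bound the code length of this architecture and then prove the lower bound for all encoders.

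### A. Reconstruction Error Above the Threshold

**Theorem 1.** Let $i\in\{0,1\}$ and $s_i<s\le2$. The architecture of Section IV recovers the occupied voxels of every $S\in\mathcal A_i$ with $\tilde O(n^{3-6\Delta_i/7})$ channels. Consequently,
$$\mathcal E_C(\mathcal A_i)\lesssim C^{-1/3-\Delta_i/11}.$$

*Proof.* It suffices to show that one can take $K_*=\tilde O(K)$. The channel count then follows from (2), and the error bound follows from $1/(3-6\Delta_i/7)>1/3+\Delta_i/11$.

Let $f:[0,1]^2\to\mathbb R^3$ satisfy $\|f\|_s\le L$. This includes all translates of folds. A parameter $z$ *hits* a triple if $f(z)$ is within $2\epsilon$ of its position. When $i=0$, we count only hits by well-conditioned parameters. A hit implies
$$|f(z)-p_1|\lesssim r,\qquad |f(z)-p_1-rp_2|\lesssim q\le r^s .$$
Tile the domain by $O(\rho^{-2})$ squares of side at most $\rho$. We show that each square $U$ hits $\tilde O(v^{-a})$ triples, which gives the required bound.

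We use the following consequence of Taylor's formula. If a set $V$ of parameters has diameter $O(\ell)$ and contains $z$, then the $O(\ell^s)$-neighborhood of $f(V)$ lies in a box of volume
$$O\big((\sigma_1(z)+\ell^{s-1})(\sigma_2(z)+\ell^{s-1})\,\ell^{s+2}\big). \tag{3}$$
Fix $z_0\in U$ and put $v_m=\max\{v,\sigma_m(z_0)/L\}$. Then $v\le v_2\le v_1\le1$, and $\sigma_m(z)\lesssim v_m$ throughout $U$.

*First scale.* By (3) and Lemma 1, hits from $U$ involve $\tilde O(1+v^{-a}v_1v_2)$ values of $p_1$. If $z,z'\in U$ hit triples with the same $p_1$, then $|Jf(z_0)(z-z')|\lesssim r$ and $|z-z'|\lesssim r/v$. The parameters belonging to one $p_1$ therefore lie in a rectangle with sides $O(r/v_1)$ and $O(r/v_2)$.

*Second scale.* Put $\omega=(v_1v_2)^{1/(s+2)}$ and $\rho_1=r/\omega$. Then
$$r\le\rho_1\le\rho,\qquad v_1v_2\rho_1^{s+2}=r^{s+2}=r^3/B_2 .$$
Cover each rectangle by squares of side $\rho_1$, and call their intersections with $U$ *pieces*. By (3) and Lemma 1, each piece accounts for $\tilde O(1)$ values of $p_2$ for its $p_1$. The total number of pieces is $\tilde O(F)$, where
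$$F=(1+v^{-a}v_1v_2)(1+\omega/v_1)(1+\omega/v_2).$$
As a sum of monomials, $F$ is convex in $(\log v_1,\log v_2)$. Its maximum over $v\le v_2\le v_1\le1$ is thus attained at $(1,1)$, $(1,v)$ or $(v,v)$. The values there are $O(v^{-a})$, $O(v^{-(s+1)/(s+2)})$ and $O(v^{-a})$. Hence $F\lesssim v^{-a}$.

*Third scale, fast parameters.* Call $z\in U$ *fast* if $\sigma_2(z)\ge4L\rho_1^{s-1}$, and *slow* otherwise. Pieces are convex, and $Jf$ varies by at most $2L\rho_1^{s-1}$ on each. On a piece that contains a fast parameter, we therefore have
$$|f(z)-f(z')|\ge2Lr^{s-1}|z-z'|.$$
For fixed $(p_1,p_2)$, the hitting parameters in this piece form a set of diameter $O(qr^{1-s})$. By (1), its image lies within $O(\epsilon)$ of a plane. This confines $p_3$ to a slab of thickness $O(1/B_3)$ in the unit cube, which leaves $\tilde O(1)$ choices. Fast parameters thus hit $\tilde O(v^{-a})$ triples.

*Third scale, slow parameters.* If $U$ contains a slow parameter, then $v_2\lesssim v$, and only $\tilde O(1)$ values of $p_1$ occur. Since $|P_3|\le2v^{a_i-a}$, it remains to show that slow hits involve $\tilde O(v^{-a_i})$ values of $p_2$ for each $p_1$. Define $\rho_2$ by
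$$\rho_2^{3s}=r^{s+2}\quad(i=0),\qquad\qquad v_1\rho_2^{2s+1}=r^{s+2}\quad(i=1).$$
In both cases $\rho_1\le\rho_2\le\rho$, because $v_1,v_2\ge\rho^{s-1}\ge\rho_1^{s-1}$ and $\rho^{3s}\ge r^{s+2}$.

A slow hitting parameter has $\sigma_2\lesssim\rho_2^{s-1}$. When $i=0$, it also has $\sigma_1\lesssim\rho_2^{s-1}$. For a square of side $\rho_2$ containing it, the volume (3) is thus $O(r^3/B_2)$. Each such square accounts for $\tilde O(1)$ values of $p_2$.

For $i=0$, we cover $U$ by $O((\rho/\rho_2)^2)=O(v^{-2/3})$ squares. For $i=1$, we cover the rectangle of $p_1$ by
$$O\Big(\frac{\rho}{\rho_2}+\frac{r\rho}{v_1\rho_2^2}\Big)$$
squares. The first term is largest at $v_1=1$, where it equals $v^{-(s+1)/(2s+1)}\le v^{-a_1}$. The second is largest at $v_1=v$, where it equals $v^{-a_1}$. ∎

The two classes differ only in the last step. A well-conditioned sample that is slow in one direction is slow in both. A general fold can be slow across a crease while moving quickly along it.

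### B. Lower Bound for Every Encoder

**Theorem 2.** Let $\mathcal A$ be $\mathcal A_0$, $\mathcal A_1$ or $\mathcal W$. If $1<s<s_0$, then
$$\mathcal E_C(\mathcal A)\gtrsim C^{-1/3}.$$
If $s_0\le s\le2$, then $\mathcal E_C(\mathcal A)\gtrsim C^{-1/3-\Delta_0-\xi}$ for every $\xi>0$.

The proof uses three lemmas. The first finds a point that is exceeded in every channel by a well-spread set. The second meets these sets by stops and sweeps. The third combines the stops and sweeps into one fold.

The parameters of Section IV are not used in this subsection. Dyadic cubes are the half-open dyadic subcubes of $[0,1)^3$, and $N(E,w)$ counts those of side $w$ that meet $E$. Let $n$ be a power of two, and put
$$\epsilon=\frac1{20n},\qquad \tau=\frac{3s}{s+2}\in(1,s),\qquad \nu=\tau+2\eta,$$
where $0<\eta\le1/2$. A *site* is the center $x$ of a dyadic cube of side $1/n$. Its *spike* is the segment $I_x=[x,x+\epsilon e_1]$.

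**Definition 2.** A point $y$ *masks* $x$ in channel $j$ if $|y-x|\ge19\epsilon$ and $\psi_j(y)\ge\max_{I_x}\psi_j$.

**Definition 3.** Let $Q$ be a dyadic cube of side $R\ge2^{-k}$. A set $W\subset Q$ is *$k$-spread in $Q$* if $|W|=(2^kR)^2$ and every dyadic subcube of side $w\ge2^{-k}$ contains at most $(2^kw)^2$ points of $W$.

**Lemma 2.** There is $c_0=c_0(\eta)>0$ such that, if $C\le c_0n^3$, some site $x$ has the following properties.

- Every channel can be assigned a level $k\ge0$, a dyadic cube $Q\ni x$ of side $R\in[2^{-k},2^{1-\eta k}]$, and a $k$-spread set in $Q$ whose points mask $x$ in that channel.
- At most $2^{(2+2\eta)k}$ channels have level $k$.

*Proof.* Fix $j$ and $k$. Give each dyadic cube of side $w\in[2^{-k},2^{-\lfloor\eta k\rfloor}]$ the capacity $(2^kw)^2$. Scan the sites in decreasing order of $\max_{I_x}\psi_j$, breaking ties arbitrarily. Accept a site unless one of these cubes contains it and is already filled to capacity by accepted sites.

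Let $G_{j,k}$ be the accepted set. Summing the capacities of the largest cubes gives $|G_{j,k}|\le2^{(2+\eta)k}$. When $2^k\ge n^2$, every site is accepted.

Let $d_k(x)$ count the channels $j$ with $x\in G_{j,k}$. The average over sites of
$$\sum_{k\ge0}2^{-(2+2\eta)(k-1)}d_k(x)$$
is at most $8Cn^{-3}\sum_k2^{-\eta k}$, which is less than $1$ for small $c_0$. Choose $x$ for which the sum is less than $1$. Then $d_0(x)=0$ and $d_{k+1}(x)\le2^{(2+2\eta)k}$.

Give channel $j$ the least level $k\ge0$ with $x\in G_{j,k+1}$. The count of levels follows. Since $x\notin G_{j,k}$, some cube $Q\ni x$ was full when $x$ was scanned. This cube contains another site, so its side exceeds $1/n$.

Replace each site accepted in $Q$ by a maximizer of $\psi_j$ on its spike. The new points mask $x$. They remain in distinct cubes of side $1/n$, namely those of their sites, and so form a $k$-spread set in $Q$. ∎

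We fix this site $x$ from now on.

**Definition 4.** A *sweep of size $R$* is a nonempty finite subset $Y$ of the dyadic cube of side $R$ containing $x$, for which there are a plane $H$ and $\delta\in(0,1]$ such that:

- every point of $Y$ is within $\delta R$ of $H$;
- distinct points of $Y$ are at least $4\delta^{1/s}R$ apart;
- $\operatorname{dist}(x,H)\ge\delta R+\epsilon$.

**Lemma 3.** Let $W_1,\dots,W_D$ be $k$-spread in a dyadic cube $Q\ni x$ of side $R$, with all points at distance at least $19\epsilon$ from $x$. Suppose that $1\le D\le2^{(2+2\eta)k}$. Then one of the following holds.

1. A sweep of size $R$ meets $\gtrsim RD/(k+1)$ of the sets.
2. A set $E\subset\bigcup_jW_j$ meets $\gtrsim D/(k+1)^2$ of the sets and satisfies $N(E,w)\lesssim(k+1)w^{-\nu}$ for all dyadic $w$.

*Proof.* Put $M=(2^kR)^2$. A *token* is a pair $(j,y)$ with $y\in W_j$, located at $y$. There are $DM$ tokens.

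Repeat the following step while possible. Find a dyadic cube of some side $w\le2^{-k}$, at distance at least $16w$ from $x$, that holds between $1$ and $Dw^\nu$ remaining tokens. Remove these tokens and label them $w$. The tokens left at the end form the *core*.

Every label satisfies $w\ge1/D\ge2^{-3k}$, so there are at most $2k+1$ labels. Hence one label class, or the core, is a set $\Omega$ of at least $DM/(2k+2)$ tokens. We use only these tokens below.

*Case 1: $\Omega$ has label $w$.* Each dyadic cube of side $w$ holds at most $h=Dw^\nu$ tokens, and $h\ge1$. Put
$$\delta=(w/R)^\tau,\qquad t=\delta R,\qquad \ell=\delta^{1/s}R .$$
The choice of $\tau$ gives $t\le w\le\ell$ and $t\ell^2=w^3$.

Take the random plane $H=\{y:\theta\cdot(y-x)=b\}$, where $\theta$ is uniform on the unit sphere and $b$ is independently uniform in $[-3R,3R]$. Mark each token independently with probability $p=c/\max\{h,\delta M\}$, for a small constant $c$. A token is *active* if it is marked and lies within $t$ of $H$.

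Given any $\theta$, a token is active with probability $p\delta/3$. Conditioning on its being active therefore leaves $\theta$ uniform. Recall that $\theta\cdot u$ is uniform in $[-|u|,|u|]$. Given that $(j,y)$ is active, another token at $y'$ is thus active with probability at most $p\min\{1,2t/|y-y'|\}$. We bound the conditional probabilities of three bad events.

(a) *Another active token lies within $4\ell$ of $y$.* A ball of radius $u\ge w$ holds $O(h(u/w)^3)$ tokens. Summing over dyadic shells gives the bound $O\big(ph(1+t\ell^2/w^3)\big)=O(c)$.

(b) *Another active token has index $j$.* A ball of radius $u\ge2^{-k}$ holds $O((2^ku)^2)$ points of $W_j$. The same summation gives $O\big(p(1+4^ktR)\big)=O\big(p(1+\delta M)\big)=O(c)$.

(c) *$\operatorname{dist}(x,H)<t+\epsilon$.* This implies $|\theta\cdot(y-x)|\le2t+\epsilon$. Since $|y-x|\ge\max\{16t,19\epsilon\}$, the probability is at most $1/8+1/19$.

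For small $c$, the three probabilities sum to at most $1/2$. The active tokens with no bad event have distinct indices and, if there are any, form a sweep. Their expected number is at least
$$\frac{|\Omega|p\delta}{6}\gtrsim\frac{D}{k+1}\min\Big\{1,\frac{\delta M}{h}\Big\}.$$
Finally, $w\le2^{-k}$ and the bound on $D$ give
$$\frac{\delta M}{h}=\frac{R^{2-\tau}4^kw^{-2\eta}}{D}\ge R^{2-\tau}\ge R .$$
This proves alternative 1.

*Case 2: $\Omega$ is the core.* Start with $Q$. In every kept cube, independently keep two of its eight children uniformly at random, down to side $2^{-k}$. A token is now *active* if its cube of side $2^{-k}$ is kept. This has probability $1/M$.

Condition on $(j,y)$ being active. Let $y'\in W_j$ be another point, and let the smallest dyadic cube containing both have side $2^{l-k}$. Then $1\le l\le k$, and the cube of $y'$ is kept with probability $\frac17 4^{1-l}\le4^{-l}$. There are at most $4^l$ such points for each $l$. The conditional expected number of active tokens with index $j$ is therefore at most $k+1$.

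Let $T$ count the active tokens and $Z$ their distinct indices. Write $Z$ as the sum, over active tokens, of the reciprocal of the number of active tokens with the same index. Jensen's inequality gives $\mathbb EZ\ge\mathbb ET/(k+1)$. Also, $\mathbb ET\ge D/(2k+2)$. Some outcome thus satisfies
$$Z-\frac{T}{2k+2}\ge\frac{D}{(2k+2)^2}.$$
In this outcome, $Z\gtrsim D/(k+1)^2$ and $T\le(2k+2)D$. Let $E$ be the set of locations of active tokens.

For $w\ge2^{-k}$, we have $N(E,w)\le\max\{1,R/w\}\le w^{-\nu}$. For $w<2^{-k}$, all core tokens in a cube meeting $E$ are active. Apart from $O(1)$ cubes within $16w$ of $x$, each such cube holds more than $Dw^\nu$ core tokens. Hence
$$N(E,w)\lesssim1+T/(Dw^\nu)\lesssim(k+1)w^{-\nu}.$$
This proves alternative 2. ∎

**Lemma 4.** Let $0<\mu<2/s$ and $A\ge1$. Let $E\subset[0,1)^3$ be a finite set whose points are more than $\epsilon$ from $x$, with $N(E,w)\le Aw^{-\mu}$ for all dyadic $w$. Take finitely many sweeps, at most $AR^{-\mu}$ of each size $R$, and let $X$ be their union with $E$. Then there are maps $f_0,f_1,f_2:[0,1]^2\to\mathbb R^3$ with $\|f_m\|_s\lesssim A^{1/\mu}$ such that:

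- the image $\Sigma$ of $f_0$ contains $X$, and $\operatorname{dist}(x,\Sigma)\ge\epsilon$;
- the image of $f_1$ is $\Sigma\cup I_x$;
- each point of $X\cup\{x\}$ is a value of $f_2$ at a parameter with $\sigma_1=\sigma_2>0$.

*Proof.* We use two rules. Shrinking the domain by a factor $\ell\le1$ multiplies $\|\cdot\|_s$ by at most $\ell^{-s}$. A sum of maps with disjoint supports has norm at most twice the largest individual norm.

We also need paths that avoid $x$. For points $y,y'$, put $m=(y+y')/2$ and $u=(y'-y)/2$. Choose $u^\perp$ of length $|u|$, orthogonal to both $u$ and $m-x$, and set
$$\gamma_{yy'}(t)=m-u\cos\pi t+u^\perp\sin\pi t,\qquad 0\le t\le1 .$$
The squared distance to $x$ is affine in $\cos\pi t$, so it is smallest at an endpoint. For a fixed smooth compactly supported cutoff $\chi$ with values in $[0,1]$, we have $\|\gamma_{yy'}\circ\chi\|_s\lesssim|y-y'|$.

Put $x_0=x+\epsilon e_1$. We build blocks that equal $x_0$ near the boundary of the unit square.

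*Stopping block.* List $E\cup\{x_0\}$ as $y_1,y_2,\dots$ so that the points of each dyadic cube are consecutive. Let $w_m$ be the side of the smallest dyadic cube containing $y_m$ and $y_{m+1}$. A given value $w$ occurs at most $N(E\cup\{x_0\},w/2)$ times. Fix $\mu'\in(\mu,2/s)$. Then $\sum_mw_m^{\mu'}\lesssim A$.

We can therefore choose times $t_m\in[0,1)$ with $t_{m+1}-t_m=cw_m^{\mu'}/A$. Dyadic cubes are nested or disjoint, so for $m<m'$,
$$|y_m-y_{m'}|\le\sqrt3\max_{m\le l<m'}w_l\lesssim A^{1/\mu}|t_m-t_{m'}|^{1/\mu'}. \tag{4}$$

Fix an integer $b$ with $b^{-2/\mu'}(2b)^s\le1/2$. Divide $[0,1)$ repeatedly into $b^2$ equal half-open intervals until the times are separated. Associate the unit square with $[0,1)$. Given the square $U_I$ of an interval $I$, divide it into $b^2$ equal cells, one for each child of $I$. The square of a child is concentric with its cell and has half its side. Squares at depth $l$ have side $(2b)^{-l}$.

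For each interval $I$ containing a time, let $y_I$ be the point of one such time. At the root, take $x_0$. Let $\chi_I$ be a rescaled copy of a fixed cutoff, equal to $1$ on $U_I$ and supported inside its cell. Writing $\hat I$ for the parent of $I$, define
$$g=x_0+\sum_I\big(\gamma_{y_{\hat I}y_I}\circ\chi_I-y_{\hat I}\big),$$
where the sum runs over the non-root intervals containing a time.

Terms of one depth have disjoint supports. By (4), depth $l$ contributes norm $O(A^{1/\mu}b^{-2l/\mu'}(2b)^{sl})=O(A^{1/\mu}2^{-l})$. Hence $\|g\|_s\lesssim A^{1/\mu}$. At each parameter the sum telescopes, so $g$ equals $x_0$ or lies on one of the paths. Its image thus stays at least $\epsilon$ from $x$. Each point of $E$ is the constant value of $g$ on a square of the last depth.

*Sweeping block.* Take a sweep $Y$ with data $R,H,\delta$. Let $o$ be the projection of $x$ on $H$. Then $\epsilon\le|o-x|\le3R$, so $|o-x_0|\le6R$. Let $\theta$ be a unit normal to $H$, and let $G$ be a linear isometry from $\mathbb R^2$ onto $H-o$. Write
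$$y=o+R(Gu_y+h_y\theta),\qquad y\in Y .$$
Here $|u_y|\le\sqrt3$ and $|h_y|\le\delta$. Distinct $u_y$ are at least $4\delta^{1/s}-2\delta\ge2\delta^{1/s}$ apart.

Let $\phi$ be a cutoff equal to $1$ on the disk of radius $1/2$ and supported in the open unit disk. Define
$$g_Y(u)=\gamma_{x_0o}\big(\phi(u/12)\big)+R\,\phi(u/6)\,Gu+R\sum_{y\in Y}h_y\,\phi\Big(\frac{u-u_y}{\delta^{1/s}}\Big)\theta .$$
The bumps in the sum have disjoint supports, so $\|g_Y\|_s\lesssim R$. Moreover, $g_Y(u_y)=y$ and $Jg_Y(u_y)=RG$. For $|u|\ge6$, the value lies on $\gamma_{x_0o}$, and for $|u|\le6$ it lies within $\delta R$ of $H$. In both cases it is at least $\epsilon$ from $x$.

Shrink the domain $[-12,12]^2$ to a square of side $cR^{1/s}A^{-1/2}$. The norm becomes $O(A^{s/2})=O(A^{1/\mu})$. The squares for all sweeps of size $R$ fit into one square of side $2cR^{1/s-\mu/2}$. Since $\mu<2/s$, these sides sum to at most $1$ over dyadic $R$ when $c$ is small. Place them along the diagonal of the unit square, and use the value $x_0$ elsewhere.

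*Assembly.* Place the two blocks in disjoint squares of side $1/4$, and extend by $x_0$ to obtain $f_0$. For $f_1$, put a rescaled copy of $x_0+\phi\,(x-x_0)$ in a third square. Each point of $E\cup\{x\}$ is the value of $f_1$ on a disk. On each such disk, add a small cutoff multiple of an affine isometric embedding that vanishes at the center. This gives $f_2$. ∎

*Proof of Theorem 2.* Choose $\beta>\tau$ and $0<\mu<2/s$ with $\mu\le\beta$. Choose $\eta$ so that $\nu<\beta$. Let $n$ be the least power of two with $C\le c_0n^3$, so that $\epsilon\gtrsim C^{-1/3}$.

First take any $C$ continuous features and apply Lemma 2. Group the channels by their pair $(k,R)$. In each group, apply Lemma 3 repeatedly, discarding the sets that have been met. A group starts with at most $2^{3k}$ sets. Alternative 1 therefore occurs $O((k+1)^2/R)$ times, and alternative 2 occurs $O((k+1)^3)$ times.

The bound $R\le2^{1-\eta k}$ gives $k+1\lesssim\log(2/R)$. Over all groups, the number of sweeps of size $R$ is thus
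$$O\big(R^{-1}\log^3(2/R)\big)=O(R^{-\beta}).$$
Let $E$ be the union of all sets from alternative 2. Groups with $R\le w$ contribute only to the cube of side $w$ containing $x$. There are $O(\log^2(2/w))$ other groups, each with $k+1\lesssim\log(2/w)$. Hence
$$N(E,w)\lesssim w^{-\nu}\log^6(2/w)\lesssim w^{-\beta}.$$

Keep one masking point for each channel, and discard all other points and all empty sweeps. Both counts are now also at most $C$. Since
$$\min\{C,w^{-\beta}\}\le C^{1-\mu/\beta}w^{-\mu},$$
Lemma 4 applies with a value $A=O(C^{1-\mu/\beta})$ that does not depend on the features.

Now fix an encoder, and put
$$\lambda=cA^{-1/\mu},\qquad \Gamma(y)=(\tfrac12,\tfrac12,\tfrac12)+\lambda y .$$
Apply the preceding construction to the features $\psi_j\circ\Gamma$. For small $c$, the maps $\Gamma\circ f_m$ have norm at most $L$ and take values in the unit cube, so they are folds.

The set $X$ masks $x$ in every channel. Therefore the whole sheets $\Gamma(\Sigma)$ and $\Gamma(\Sigma\cup I_x)$ have the same code. So do the well-conditioned clouds $\Gamma(X)$ and $\Gamma(X\cup\{x\})$. Each pair is at Hausdorff distance at least $\lambda\epsilon$. By the triangle inequality,
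$$\mathcal E_C(\mathcal A)\ge\lambda\epsilon/2\gtrsim C^{-1/3-(1/\mu-1/\beta)}.$$

If $s<s_0$, then $\tau<2/s$, and we take $\mu=\beta$ between them. Otherwise, let $\mu\uparrow2/s$ and $\beta\downarrow\tau$. Then $1/\mu-1/\beta$ tends to $s\Delta_0/2\le\Delta_0$. ∎

The two finite clouds in this proof have at most $C+1$ points, and their fold is exactly conformal at the sampled parameters. The lower bound thus holds even for $\kappa=1$, and for every fixed $L>0$.

### C. The Threshold

**Corollary 1.** Fix $L>0$, $\kappa\ge1$ and $1<s\le2$. There is $c>0$ with $\mathcal E_C(\mathcal A_0)=O(C^{-1/3-c})$ if and only if $s>(1+\sqrt{13})/3$. In that case, the supremum of such $c$ lies in $[\Delta_0/11,\Delta_0]$.

*Proof.* Apply Theorem 1 with $i=0$ and Theorem 2, noting that $\Delta_0=0$ at $s=s_0$. ∎

The remaining entries of Table I follow from the two theorems, the inclusion $\mathcal W\subset\mathcal A_1$, and the voxel bound $O(C^{-1/3})$ of [1].

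The obstruction is specific to max pooling, as a classical sparse-recovery argument shows. Let $h_p$ be the trilinear hat functions of the grid with spacing $1/n$. For a finite $S\in\mathcal A_1$, the vector with entries $\sum_{y\in S}h_p(y)$ has at most $k=O(n^2)$ nonzero entries. Choose distinct reals $t_p$, and sum-pool the $2k$ features $\sum_pt_p^{\,j}h_p$ for $0\le j<2k$. Any $2k$ or fewer columns of this Vandermonde system are independent, so the exact sums determine the vector. Its support is within Hausdorff distance $\sqrt3/n$ of $S$. Sum pooling therefore attains $O(C^{-1/2})$ on finite folded clouds throughout $1<s\le2$.

## VI. Conclusions

We determined when the folded-sheet model improves the exponent of the cube-root bound in [1], for max-pooled codes in worst-case Hausdorff distance and $1<s\le2$. The results are that (i) below smoothness $(1+\sqrt{13})/3$, no continuous features and no decoder improve more than the constant; (ii) above it, a three-scale pooling design improves the exponent for well-conditioned clouds; and (iii) for arbitrary folded clouds and whole sheets, the same design works above $s_1\approx1.556$. We have not determined the exact exponent above the threshold, or whether creases prevent an improvement for $s_0<s\le s_1$.
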